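\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}

\title{A Short Proof of the Full-Row-Rank Theorem for Data-Driven Linear Quadratic Output Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Xie, Ni, Yang and Xu on data-driven output feedback control. The theorem concerns noise-free data from a controllable and observable discrete-time linear system of order $n$, whose input is persistently exciting of order $2n+1$. The state is replaced either by a window of past inputs and outputs, or by the state of a filter bank with an autonomous block that reproduces the initial transient. After projection, the resulting data matrix stacked on the input data has full row rank, and it parameterizes every feedback gain. The proof rests on one observation: the characteristic polynomial of the filters, applied to the filtered data, returns the unfiltered windows. A triangular column operation therefore reduces the filter case to Willems' rank lemma, which is also proved here. The same argument covers windows and filters of any order $N$ not less than the observability index, under excitation of order $n+N+1$. For $N=n$, an example shows that order $2n$ does not suffice in general.
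\end{abstract}

\section{Introduction}\label{sec1}

The linear quadratic regulator (LQR) is a state feedback law, so an algorithm that learns it from input-output data needs a measurable signal to stand in for the state. Two choices are common: a window of past inputs and outputs \cite{Lewis}, and the state of a bank of filters driven by the inputs and outputs \cite{Rizvi,KXie}. For a system with several outputs, both signals are in general redundant. Their data matrices are then rank deficient, however rich the input is.

Xie, Ni, Yang and Xu \cite{Xie} remove this redundancy by a projection. Their main result \cite[Theorem 3.13]{Xie} assumes a noise-free, controllable and observable system of order $n$, and an input that is persistently exciting (PE) of order $2n+1$. It states that the projected data matrix, stacked on the input data, has full row rank, and that every feedback gain can be written in terms of the data. Their policy iteration and value iteration algorithms rest on this result. Most of the work lies in the filter case. There one must show that the data span every value the filter state can take, and that this span has dimension $(m+2)n$, where $m$ is the number of inputs.

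This paper proves these facts by undoing the filter. Applied as a difference operator, the characteristic polynomial of the filter turns the filter state into a window of raw inputs and outputs. On the data matrix this is an invertible column operation, after which the rank can be read off.

\subsection{Related Works}

\textbf{(i) Willems' Fundamental Lemma.}
The rank lemma for controllable systems under PE inputs is due to Willems et al.\ \cite{Willems}. The proof included below is a polynomial form of the known Cayley--Hamilton argument \cite{Waarde,Berberich}, and is not new. The roles of controllability and of the excitation order are studied in \cite{Yu,Shakouri}.

\textbf{(ii) Historical Trajectories.}
State reconstruction from a past window is used in \cite{Lewis}. The associated rank condition is treated in \cite{DePersis} for single-input single-output systems, and in \cite{Alsalti} for multi-output systems by row selection. Subsection \ref{sec3_1} recalls this standard material.

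\textbf{(iii) Filtered Trajectories.}
The filters considered here, including the autonomous block, are those of \cite{KXie,Xie}. Clearing a common filter denominator is a classical device in adaptive control \cite{Ioannou}. Filters whose order is an observability index appear, for example, in \cite{Bosso}. In continuous time, the redundancy of filtered signals is studied in \cite{XieCT} and, through spaces of polynomial row vectors, in \cite{Chen1}; a different filter bank that avoids it is proposed in \cite{Chen2}. In discrete time, \cite{Lin} studies observer-based designs through data informativity conditions. To our knowledge, the only earlier proof of the theorem considered here is the one in \cite{Xie}.

\subsection{Comparisons and Contributions}

The contributions are the following.
\begin{itemize}
\item[(i)] Theorem 3.13 of \cite{Xie} is proved for both substitute states, under no additional assumption. The existence of the projection, the rank formulas and the reconstruction of the state are proved along with it. No result of \cite{Xie} is used.

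The proof in \cite{Xie} derives intertwining identities from the adjugate of an observer matrix. It then computes a reachable subspace from the left annihilator of a transfer matrix, and splits off a Krylov subspace. Finally, it runs two excitation arguments with the product of the system and filter polynomials. Here the filter polynomial is applied on its own. This removes the observer gain, the intertwining identities and both subspace computations, and excitation enters only through Willems' lemma.

\item[(ii)] The column operation gives exact rank identities for arbitrary signals (Lemma \ref{le_rank}). In particular, the rank of the filtered data does not depend on the filter poles.

\item[(iii)] At no extra cost, the order $n$ of the windows and filters is replaced by any $N$ not less than the observability index, with PE order $n+N+1$. For $N=n$, the order $2n+1$ cannot be lowered in general (Example \ref{ex}).
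\end{itemize}
The convergence and noise analyses of the algorithms in \cite{Xie} are not revisited.

Section \ref{sec2} sets up the problem and proves Willems' lemma. Section \ref{sec3} proves the theorem. Section \ref{sec4} discusses its hypotheses and its use, and Section \ref{sec5} concludes.

\textbf{Notations.}
The symbol $\col(\cdot)$ stacks its arguments vertically, $\im$ denotes the column space, and $G^\dagger$ is the Moore--Penrose inverse of $G$. For a sequence $w$, put $w_{[i,j]}:=\col(w_i,\dots,w_j)$ and $\mathcal H_k(w_{[0,T-1]}):=[w_{[0,k-1]},\dots,w_{[T-k,T-1]}]$. The forward shift is $\sigma$. A polynomial matrix $P(z)=\sum_iP_iz^i$ acts on sequences by $P(\sigma)w_t:=\sum_iP_iw_{t+i}$, and products of polynomials correspond to compositions of these operators.

\section{Problem Formulation and Preliminaries}\label{sec2}

This section fixes the setting and proves the only fact about excitation that is needed.

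\subsection{Problem Formulation}

The system is
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$ and $y_t\in\R^p$. Only $u$ and $y$ are measured, and $A$, $B$, $C$ are unknown.

\begin{assumption}[Controllability and Observability]\label{as}
$(A,B)$ is controllable and $(A,C)$ is observable. The integer $N$ is at least the observability index; that is, $\mathcal O:=\col(C,CA,\dots,CA^{N-1})$ has rank $n$.
\end{assumption}

The choice $N=n$ is always allowed, and it is the one made in \cite[Theorem 3.13]{Xie}. The cost weights of the LQR problem play no role in that theorem.

\begin{definition}[Substitute State \cite{Xie}]
A signal $v_t$ is a substitute state if it has two properties. First, it is generated by a known linear recursion driven by $u_t$ and $y_t$, from a known initial value. Second, for some matrix $F$ of full row rank, $x_t=Fv_t$ for every input and all $t\ge0$.
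\end{definition}

The goal is a substitute state for which $\col(V_0,U_0)$ has full row rank, where $V_0:=[v_0,\dots,v_{T-1}]$ and $U_0:=[u_0,\dots,u_{T-1}]$ come from a single experiment.

\subsection{Willems' Fundamental Lemma}

The input $u_{[0,T-1]}$ is called \emph{PE of order $k$} if $\mathcal H_k(u_{[0,T-1]})$ has full row rank.

\begin{lemma}[\cite{Willems}]\label{le_w}
If $(A,B)$ is controllable and $u_{[0,T-1]}$ is PE of order $n+k$, then the vectors $\col(x_t,u_{[t,t+k-1]})$, $0\le t\le T-k$, span $\R^{n+mk}$.
\end{lemma}

\begin{proof}
A linear relation among the entries of these vectors has the form
\[
\alpha x_t+\beta(\sigma)u_t=0,\qquad 0\le t\le T-k,
\]
where $\alpha$ is a row vector and $\beta(z)$ is a polynomial row vector of degree less than $k$. Put $\kappa(z):=\det(zI-A)$. Applying $\adj(\sigma I-A)$ to $(\sigma I-A)x=Bu$ gives $\kappa(\sigma)x=\adj(\sigma I-A)Bu$. Hence, applying $\kappa(\sigma)$ to the relation yields
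\[
q(\sigma)u_t=0\quad(0\le t\le T-k-n),\qquad q(z):=\alpha\adj(zI-A)B+\kappa(z)\beta(z).
\]
Since $\deg q<n+k$, the PE condition forces $q=0$. For large $|z|$,
\[
0=q(z)/\kappa(z)=\beta(z)+\sum_{j\ge0}\alpha A^jB\,z^{-j-1}.
\]
Thus $\beta=0$ and $\alpha A^jB=0$ for all $j$. Controllability gives $\alpha=0$.
\end{proof}

\section{State Parameterization}\label{sec3}

Subsection \ref{sec3_1} treats past windows, Subsection \ref{sec3_2} reduces filters to windows, and Subsection \ref{sec3_3} obtains the theorem by counting dimensions. Assumption \ref{as} is in force throughout.

\subsection{Historical Trajectory-Based State Parameterization}\label{sec3_1}

Let $\xi_t:=\col(u_{[t-N,t-1]},y_{[t-N,t-1]})$. When $\xi_t$ itself replaces the state, a \emph{run} means any trajectory of (\ref{sys}) on $t\ge-N$. Solving (\ref{sys}) over $N$ steps gives
\begin{equation}\label{window}
\xi_{t+N}=\mathcal M\col(x_t,u_{[t,t+N-1]}),\qquad
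\mathcal M:=\begin{bmatrix}0&I_{mN}\\ \mathcal O&\mathcal T\end{bmatrix},
\end{equation}
where $\mathcal T$ is the block Toeplitz matrix of Markov parameters. The matrix $\mathcal M$ has full column rank because $\mathcal O$ does. So the space of all possible windows, $\V_\xi:=\im\mathcal M$, has dimension $mN+n$.

\begin{lemma}\label{le_hist}
The following assertions hold.
\begin{itemize}
\item[\textup{(a)}] There are matrices $M_0,\dots,M_N$ such that $x_{t+i}=M_i\xi_{t+N}$ along every trajectory. In particular, $x_t=M_N\xi_t$.
\item[\textup{(b)}] If $u_{[0,T-1]}$ is PE of order $n+N+1$, then the vectors $\col(\xi_t,u_t)$, $N\le t\le T-1$, span $\V_\xi\times\R^m$.
\end{itemize}
\end{lemma}

\begin{proof}
For $0\le i\le N$, the state $x_{t+i}$ is a fixed linear function of $\col(x_t,u_{[t,t+N-1]})=\mathcal M^\dagger\xi_{t+N}$. This is (a). For (b), apply Lemma \ref{le_w} with $k=N+1$, and multiply the spanning vectors by $\mathrm{diag}(\mathcal M,I_m)$.
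\end{proof}

\subsection{Observer-Based State Parameterization}\label{sec3_2}

Fix a real polynomial $\Lambda(z)=\sum_{i=0}^Na_iz^i$ with $a_N=1$. Each scalar component $w$ of $u$ and $y$ drives a filter
\begin{equation}\label{filter}
s_{t+1}=\begin{bmatrix}0&I_{N-1}\\-a_0&[-a_1\ \cdots\ -a_{N-1}]\end{bmatrix}s_t+\begin{bmatrix}0\\1\end{bmatrix}w_t,\qquad s_0=0.
\end{equation}
Let $\bar w_t$ be the first entry of $s_t$. Then (\ref{filter}) says that $s_t=\bar w_{[t,t+N-1]}$ and $\Lambda(\sigma)\bar w=w$. Collect all the filter states in
\[
\eta^f_t:=\col(\bar u_{[t,t+N-1]},\bar y_{[t,t+N-1]}).
\]
Add an autonomous block $\eta^\epsilon_{t+1}=A_\epsilon\eta^\epsilon_t$ in $\R^N$. Here $A_\epsilon$ has characteristic polynomial $\Lambda$, and $\eta_0^\epsilon$ is chosen so that $K_\epsilon:=[\eta^\epsilon_0,\dots,\eta^\epsilon_{N-1}]$ is invertible. Put
\[
\eta_t:=\col(\eta^f_t,\eta^\epsilon_t),\qquad H_0:=[\eta_0,\dots,\eta_{T-1}].
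\]
A \emph{run} now means a trajectory on $t\ge0$ that starts from the given $x_0$ and $\eta_0$, with an arbitrary input. Let $\V_\eta$ be the span of all $\eta_t$ over all runs.

\begin{remark}
For $N=n$, this is the vector $\eta_t$ of \cite{Xie}, up to a permutation of coordinates that affects none of the statements below. There, $\Lambda$ is the characteristic polynomial of an observer matrix. The matrix $S_{\epsilon_\eta}$ is required there to be invertible; its columns are combinations of those of $K_\epsilon$, so $K_\epsilon$ is invertible too. As in \cite{Xie}, the unknown initial state $x_0$ is arbitrary but fixed, and the matrix that maps $\eta_t$ to $x_t$ may depend on it.
\end{remark}

From $\Lambda(\sigma)\bar w=w$ and the Cayley--Hamilton theorem we get the key identities
\begin{equation}\label{key}
\Lambda(\sigma)\eta^f_t=\xi_{t+N},\qquad \Lambda(\sigma)\eta^\epsilon_t=0.
\end{equation}
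They hold whatever the initial conditions are. They first give the rank of the data.

\begin{lemma}[Rank Identities]\label{le_rank}
For arbitrary sequences $u$, $y$ and any $T>N$,
\[
\rank H_0=N+\rank[\xi_N,\dots,\xi_{T-1}],\qquad
\rank\begin{bmatrix}H_0\\U_0\end{bmatrix}=N+\rank\begin{bmatrix}\xi_N&\cdots&\xi_{T-1}\\u_N&\cdots&u_{T-1}\end{bmatrix}.
\]
\end{lemma}

\begin{proof}
Let $c_0,\dots,c_{T-1}$ be the columns of $\col(H_0,U_0)$. Keep the first $N$ of them, and replace each later $c_t$ by $\sum_{i=0}^Na_ic_{t-N+i}$. This multiplies the matrix on the right by a triangular matrix with unit diagonal. By (\ref{key}), the result is
\begin{equation}\label{tri}
\begin{bmatrix}
*&\xi_N&\cdots&\xi_{T-1}\\
K_\epsilon&0&\cdots&0\\
*&u_N+D\xi_N&\cdots&u_{T-1}+D\xi_{T-1}
\end{bmatrix},\qquad D:=[a_0I_m,\dots,a_{N-1}I_m,0].
\end{equation}
A row operation removes the terms $D\xi_t$. Since $K_\epsilon$ is invertible, further row operations remove the blocks marked $*$. This proves the second identity, and the top two block rows give the first.
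\end{proof}

The identities (\ref{key}) also bound $\V_\eta$ from above and recover the state.

\begin{lemma}\label{le_rel}
We have $\dim\V_\eta\le mN+n+N$. Moreover, there is a matrix $S$ such that $x_t=S\eta_t$ in every run.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projector with kernel $\V_\xi$. Put $S_f:=\sum_{i=0}^Na_iM_i$, so that $\Lambda(\sigma)x_t=S_f\xi_{t+N}$ by Lemma \ref{le_hist}(a). By (\ref{key}), the signal
\[
r_t:=\col(\Pi\eta^f_t,\;x_t-S_f\eta^f_t)
\]
satisfies $\Lambda(\sigma)r=0$ along every trajectory of the system and the filters. Any $N$ consecutive values of $r$ therefore determine all later ones.

All runs give the same $r$. Indeed, the difference of two runs is a trajectory that starts at rest, so it remains a trajectory when extended by zero to $t=-N,\dots,-1$. Its signal $r$ then has $N$ consecutive zero values, and so vanishes.

Since $K_\epsilon$ is invertible, there are matrices $J$ and $S_\epsilon$ with $r_t=\col(J,S_\epsilon)\eta^\epsilon_t$ for $0\le t<N$. Both sides are annihilated by $\Lambda(\sigma)$, so this equality holds for all $t\ge0$. Its lower block reads $x_t=[S_f,S_\epsilon]\eta_t$. Its upper block gives $\eta^f_t-J\eta^\epsilon_t=(I-\Pi)\eta_t^f\in\V_\xi$. Hence every $\eta_t$ lies in the space $\{\col(\xi+Je,e):\xi\in\V_\xi,\ e\in\R^N\}$, whose dimension is $mN+n+N$.
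\end{proof}

\subsection{Projection-Based State Parameterization}\label{sec3_3}

To treat both cases together, let $(\zeta,E,n_v)$ stand for either
\[
(\xi,\ M_N,\ mN+n)\qquad\text{or}\qquad(\eta,\ S,\ mN+n+N).
\]
Write $n_\zeta$ for the dimension of $\zeta_t$, and put $Z_0:=[\zeta_0,\dots,\zeta_{T-1}]$.

\begin{theorem}\label{main}
Let Assumption \ref{as} hold, and let the data come from a run of (\ref{sys}) in which $u_{[0,T-1]}$ is PE of order $n+N+1$. Then
\begin{equation}\label{span}
\im\begin{bmatrix}Z_0\\U_0\end{bmatrix}=\V_\zeta\times\R^m,\qquad\dim\V_\zeta=n_v.
\end{equation}
In particular, there is $G\in\R^{n_v\times n_\zeta}$ with $\im G^\top=\im Z_0=\V_\zeta$. For every such $G$, with $v_t:=G\zeta_t$ and $V_0:=GZ_0$, the following assertions hold.
\begin{itemize}
\item[\textup{(a)}] The matrix $\col(V_0,U_0)$ has full row rank.
\item[\textup{(b)}] For every $K\in\R^{m\times n_v}$, we have $\im\col(G^\dagger,K)\subseteq\im\col(Z_0,U_0)$. Thus some $\Phi\in\R^{T\times n_v}$ satisfies $Z_0\Phi=G^\dagger$, $V_0\Phi=I_{n_v}$ and $U_0\Phi=K$.
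\item[\textup{(c)}] The signal $v_t$ is a substitute state, and $x_t=Fv_t$ with $F:=EG^\dagger$ of full row rank.
\end{itemize}
\end{theorem}

\begin{proof}
The columns of $\col(Z_0,U_0)$ lie in $\V_\zeta\times\R^m$. This space has dimension at most $n_v+m$, by (\ref{window}) for $\xi$ and by Lemma \ref{le_rel} for $\eta$. The rank of the matrix is at least $n_v+m$, by Lemma \ref{le_hist}(b) for $\xi$, and by Lemmas \ref{le_hist}(b) and \ref{le_rank} for $\eta$. This proves (\ref{span}).

The rows of $G$ form a basis of $\V_\zeta$. Hence $G^\dagger=G^\top(GG^\top)^{-1}$, and the maps $G:\V_\zeta\to\R^{n_v}$ and $G^\dagger:\R^{n_v}\to\V_\zeta$ are mutually inverse.

Applying $\mathrm{diag}(G,I_m)$ to (\ref{span}) gives $\im\col(V_0,U_0)=\R^{n_v+m}$, which is (a). The columns of $\col(G^\dagger,K)$ lie in $\V_\zeta\times\R^m$, so (\ref{span}) and $GG^\dagger=I_{n_v}$ give (b).

In every run, $\zeta_t=G^\dagger v_t$, and so $x_t=E\zeta_t=Fv_t$. By controllability, $x_n$ can be any vector, so $F$ is onto. Finally, $\zeta$ obeys a known recursion $\zeta_{t+1}=\hat A\zeta_t+\hat B\col(u_t,y_t)$, given by a shift register or by the filters. Therefore $v_{t+1}=G\hat AG^\dagger v_t+G\hat B\col(u_t,y_t)$ with $v_0=G\zeta_0$. This proves (c).
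\end{proof}

\begin{remark}
For $N=n$, the PE order is $2n+1$, and $n_v$ equals $(m+1)n$ or $(m+2)n$. Assertions (a) and (b) are then Theorem 3.13 of \cite{Xie}, while (\ref{span}) and (c) contain its Lemma 3.12. The matrix $F$ is the same as in \cite{Xie}, because $V_0$ has full row rank and so $[x_0,\dots,x_{T-1}]=FV_0$ determines $F$.
\end{remark}

\begin{remark}\label{re_low}
For $Z_0$ alone, it is enough that $u_{[0,T-2]}$ be PE of order $n+N$. Lemma \ref{le_w} with $k=N$ then shows that $\xi_N,\dots,\xi_{T-1}$ span $\V_\xi$. The same count, using the first identity of Lemma \ref{le_rank}, gives $\im Z_0=\V_\zeta$ and $\rank Z_0=n_v$. In both cases $n_\zeta-n_v=pN-n$, so $Z_0$ has full row rank exactly when $pN=n$. This recovers Lemmas 3.6(d) and 3.11(c) of \cite{Xie}.

For $\zeta=\xi$, the PE conditions here and in Theorem \ref{main} may be imposed on the longer record that begins at $t=-N$. One only moves the time origin in Lemma \ref{le_w}.
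\end{remark}

\section{Further Discussions}\label{sec4}

This section is not needed for the proof. It examines the hypotheses and records one consequence.

\textbf{(i) The order of excitation.}
For $N=n$, the order $2n+1$ cannot be replaced by $2n$, whatever filter is used. General necessity results for unfiltered data are given in \cite{Shakouri}.

\begin{example}\label{ex}
Let $m=p=1$ and $N=n$. Take the delay line $x_t=u_{[t-n,t-1]}$, $y_t=u_{t-n}$, which is controllable and observable. For all integers $t$, let $u_t=1$ if $2n$ divides $t$, and $u_t=0$ otherwise. For $T\ge4n$, the first $2n$ columns of $\mathcal H_{2n}(u_{[0,T-2]})$ form a permutation matrix. So the input is PE of order $2n$, and $G$ exists by Remark \ref{re_low}.

However, $u_t=u_{t-2n}=y_{t-n}$ is an entry of $\xi_t$. Hence $\rank\col(Z_0,U_0)=\rank Z_0=n_v$. This is immediate for $\zeta=\xi$, and follows from Lemma \ref{le_rank} for $\zeta=\eta$. Thus Theorem \ref{main}(a) fails.
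\end{example}

\textbf{(ii) Controllability and observability.}
Assertions (a) and (b) hold for every system (\ref{sys}) under PE order $n+N+1$, provided that $n_v$ is redefined as $\rank Z_0$ and the rows of $G$ are a basis of $\im Z_0$. Indeed, the proof of Lemma \ref{le_w} reaches $\beta=0$ without controllability. The span of the vectors $\col(x_t,u_{[t,t+N]})$, $0\le t<T-N$, therefore contains $\{0\}\times\R^{m(N+1)}$. By (\ref{window}) and (\ref{tri}), $\im\col(Z_0,U_0)$ contains $\{0\}\times\R^m$, and so equals $\im Z_0\times\R^m$. This is all that (a) and (b) use. Nothing is claimed about (c) in this generality.

\textbf{(iii) Use in the LQR algorithms.}
In the setting of Theorem \ref{main}, substituting $y_t=CFv_t$ into the recursion for $v$ gives a system $v_{t+1}=A_vv_t+B_vu_t$. Then
\[
F[A_v,B_v]\col(V_0,U_0)=[x_1,\dots,x_T]=[AF,B]\col(V_0,U_0).
\]
By (a), $FA_v=AF$ and $FB_v=B$. These identities link the iterations of \cite{Xie} to their state feedback counterparts, and they now follow from the theorem instead of preceding it. Stability of $\Lambda$ matters for the control design, but it was not used in any proof above.

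\section{Conclusion}\label{sec5}

For noise-free data from a controllable and observable system under a sufficiently exciting input, the full-row-rank theorem of \cite{Xie} follows from Willems' lemma and the identity $\Lambda(\sigma)\eta^f_t=\xi_{t+N}$. This identity gives the rank of the data through a column operation. It gives the matching dimension bound, and the reconstruction of the state, through a linear recurrence. The filter poles do not affect the rank, but they can affect the conditioning of the data matrix. Estimating that effect through (\ref{tri}) would be a natural step toward noisy data.

\end{document}
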